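# MULTIPLE OPTIMAL WORKLOAD ALLOCATIONS IN NEARLY EXPONENTIAL CLOSED QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Srinivasan and Yano conjectured that the throughput of a multi-server product form closed queueing network is pseudo-concave in the workloads, and that the first order conditions have a unique solution when the customers outnumber the servers at each station. We show that neither statement extends to any neighborhood of the exponential distribution. Fix a network of this kind with at least two stations, irreducible routing and at least one multi-server station, and fix an integer $K$. We construct phase-type service distributions, arbitrarily close to exponential in total variation, for which there are $K$ globally optimal allocations separated by allocations of lower throughput. The same holds for single-server central server networks with at least two customers and two peripheral stations. For cyclic networks we obtain a complete classification: the throughput is quasiconcave for all service distributions exactly when every station has one server or every station is a delay station. Finally, for discrete service distributions, allocation under workload bounds is NP-hard with only two customers.

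## 1. INTRODUCTION

In closed queueing network (CQN) models of manufacturing and computer systems, a basic design problem is to divide a fixed amount of work among the stations so that the throughput is largest. The problem is usually solved under the Product Form (PF) assumption, which for first-come first-served stations means exponential service times. Actual service times are at best approximately exponential. It is therefore useful to know which properties of the problem follow from the structure of the network, and which need the distribution to be exact.

For PF networks of single servers, Price [1974] shows that the reciprocal of the throughput is convex in the workloads. Stecke [1986] shows that the throughput itself need not be concave, and conjectures that it is strictly quasiconcave. When single servers are arranged in a cycle, convexity has a sample path explanation which applies to all service distributions (Shanthikumar and Yao [1991], Baccelli et al. [1992]). Sra [2026] uses this argument in his proof of McLeod's conjecture on symmetric polynomials.

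For multi-server PF networks, Stecke and Solberg [1985] observe a unique, generally unbalanced, optimal allocation. Lee, Srinivasan and Yano [1988] prove pseudo-concavity in two cases: single servers, and two customers. They conjecture that it always holds (their Conjecture 1), and that the Kuhn-Tucker conditions have a unique solution when the customers outnumber the servers at each station (their Conjecture 2). Either conjecture guarantees that a solution of these conditions is a global optimum.

The closest negative results concern open queues. Weber [1983] and Harel [1990] give multi-server queues with particular non-exponential distributions in which the convexity properties of single-server waiting times fail. A failure of convexity, however, need not create a second optimum. These examples also leave open which closed networks are affected, and whether distributions close to the exponential are safe.

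In this paper, we show that they are not safe. In *every* network covered by Conjecture 2 that has two or more stations, one of them with several servers, an arbitrarily small change in the service distributions at two stations can produce arbitrarily many separated global optima (Theorem 1). The proof has two parts. A few services of fixed length put creases in the throughput function, along which it cannot attain a maximum. A fixed point argument then positions the creases so that each region between them contains a global maximum. Our networks do not have product form, so the results limit how far the two conjectures can be extended and do not decide them in the PF case.

Section 2 defines the model and gives a continuity property. Section 3 constructs the multiple optima. Section 4 classifies cyclic networks and gives a two-station example with infinitely many isolated optima. Section 5 treats bounds on the workloads, and Section 6 summarizes. The longest proof is in the Appendix.

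## 2. THE MATHEMATICAL MODEL

The CQN has $M\ge2$ stations and $N\ge2$ customers of one class. Station $i$ has $S_i$ identical servers and serves in order of arrival. It is a *delay station* if $S_i\ge N$. We write $\mu_i(j)=\min(j,S_i)$, and $e_i$ for the $i$-th unit vector.

Routing follows an irreducible stochastic matrix $(p_{ij})$. The visit ratios $v_i$ form a fixed positive invariant vector of this matrix, and $V=\sum_i v_i$. The network is *cyclic* if the stations are visited in the order $1,2,\dots,M,1,\dots$, in which case we take $v_i=1$.

Given a workload $W_i$, the service times at station $i$ are independent copies of $\tau_iX_i$, where $\tau_i=W_i/v_i$, $X_i\ge0$ and $EX_i=1$. We call the distribution of $X_i$ the *shape* at station $i$. It does not depend on the workloads. All service times and routing decisions are independent.

Fix an initial placement of the customers, and let $T_n$ be the time of the $n$-th service completion in the network. The throughput is defined by

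$$\frac1{TH(W)}=V\limsup_{n\to\infty}\frac{ET_n}{n}.\tag{1}$$

Since $T_n$ is at most the sum of the first $n+N$ service times at every station, the variables $T_n/n$ are uniformly integrable. Thus $TH=\Theta/V$ whenever completions occur almost surely at a constant long-run rate $\Theta$. We also have

$$NT_n=(\text{service received by time }T_n)+(\text{waiting incurred by time }T_n).\tag{2}$$

By the strong law, the first term is asymptotic to $n\sum_iW_i/V$. Hence $TH\le N/\sum_iW_i$.

### 2.1. Problem Statement

Let $TW>0$ be the total workload, let $\Gamma=\{W\ge0:\sum_iW_i=TW\}$, and let $\Gamma'$ be the set of its strictly positive points. The workload allocation problem is

**P1:** Maximize $TH(W)$ subject to $W\in\Gamma$.

We use the following result (Lee, Srinivasan and Yano [1988], Theorem 1): *if all shapes are exponential and $N>\max_iS_i$, then every optimal solution of P1 lies in $\Gamma'$.*

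### 2.2. Continuity of Throughput

Let $I_i$ count the customers that have entered station $i$, including those present initially, and let $D_i$ count its completions. The number of services begun there is

$$B_i=\min(I_i,\;D_i+S_i).\tag{3}$$

The next lemma is a quantitative form of the usual monotonicity argument (Shanthikumar and Yao [1989]).

**Lemma 1.** Let two networks differ only in their service times, distributed as $\sigma_i$ and $\sigma_i'$ at station $i$. For any couplings of these pairs,

$$\left|\frac1{TH}-\frac1{TH'}\right|\le V\sum_iE|\sigma_i-\sigma_i'|.$$

**Proof:** Pair the $j$-th services begun at station $i$ in the two networks, and give the $j$-th departures from station $i$ the same destination. By (3), each $B_i$ is then the same nondecreasing function of $(D_1,\dots,D_M)$ in both networks.

Let $Z_n$ be the sum of $(\sigma'-\sigma)^+$ over the first $n$ services completed in the first network. We show by induction that their counterparts are all completed by time $T_n+Z_n$. The $n$-th of them began at $T_m$ for some $m<n$, where $T_0=0$. By the induction hypothesis, at time $T_m+Z_m$ the second network has at least the completion counts that the first had after $m$ completions. So the counterpart has begun by then, and it ends by $T_n+Z_n$.

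Thus $T_n'\le T_n+Z_n$, and $EZ_n\le(n+N)\sum_iE|\sigma_i-\sigma_i'|$. Now use (1) and symmetry. ■

In particular, $TH$ is continuous on $\Gamma$ for any shapes.

## 3. NETWORKS WITH MANY OPTIMAL ALLOCATIONS

**Definition 1.** A CQN *admits a race* in either of two cases.

(i) Some station $b$ has $S_b\ge2$. We then put $b'=b$ and choose stations $a,d\ne b$ with $p_{ab}>0$ and $p_{bd}>0$. These exist by irreducibility.

(ii) All stations have one server, and there are stations $b\ne b'$ with $p_{bb'}=p_{b'b}=0$ which have a common predecessor $a$ and a common successor $d$.

In both cases $a,d\notin\{b,b'\}$, and $a=d$ is allowed. Case (ii) includes the central server network with two or more peripheral stations.

### 3.1. The Value of a Service Completion

In this subsection all shapes are exponential and $W\in\Gamma'$. A state is a vector $n$ of queue lengths, and station $i$ completes services at rate $q_i(n)=\mu_i(n_i)/\tau_i$. For $n_i\ge1$, put

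$$(P_if)(n)=\sum_jp_{ij}f(n-e_i+e_j).$$

Let $h_t(n)$ be the expected number of completions in $[0,t]$, starting from $n$. The chain is finite and irreducible, so $h_t-\Theta t$ converges to a relative value function $h$, where $\Theta=V\cdot TH$. The value of an immediate completion at station $i$ is $\Delta_i=1+P_ih-h$, and

$$\sum_iq_i(n)\Delta_i(n)=\Theta.\tag{4}$$

Terms belonging to empty stations are omitted from such sums.

**Lemma 2.** $\Delta_i(n)>0$ whenever $n_i\ge1$.

**Proof:** Put $\Delta_i^t=1+P_ih_t-h_t$, so that $dh_t/dt=\sum_lq_l\Delta_l^t$. For a state $m$ with $N-1$ customers, put

$$x_i(m)=\Delta_i^t(m+e_i),\qquad g_i(m)=q_i(m+e_i)-q_i(m)\ge0.$$

The identity $P_i\Delta_l^t-\Delta_l^t=P_l\Delta_i^t-\Delta_i^t$ holds at $m+e_i$ when $m_l\ge1$. It gives

$$\frac{d}{dt}x_i(m)=\sum_lq_l(m)\big[(P_lx_i)(m)-x_i(m)\big]+\sum_jp_{ij}g_j(m)x_j(m)-g_i(m)x_i(m).$$

This linear system has nonnegative off-diagonal coefficients, and $x=1$ at $t=0$. Hence $x\ge0$ for all $t$, and also in the limit, where the right side vanishes.

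Suppose that $x_i(m)=0$ in the limit. All remaining terms on the right are nonnegative, so $x_i$ vanishes at every state reachable from $m$ in one transition. By irreducibility it vanishes at $(N-1)e_i$. This contradicts (4) at $n=Ne_i$. ■

### 3.2. Creases in the Throughput Function

Fix a network that admits a race, with $N>\max_iS_i$, and an integer $K\ge2$. By the result quoted in Section 2.1, there is a $\rho>0$ such that every optimal solution for exponential shapes has $\min_iW_i>\rho$. Define

$$\Omega=\{W\in\Gamma:\min_iW_i\ge\rho\},\qquad R=\max_{W\in\Omega}\max_{i,j}\frac{\tau_i}{\tau_j},\qquad A=3R^2,$$

$$s(W)=\frac{\tau_a+A\tau_{b'}}{\tau_b},\qquad y_0=3R,\qquad y_K=(A+2)R.$$

Then $y_0<s(W)<y_K$ on $\Omega$. Let $Y$ be the set of vectors $y=(y_1,\dots,y_{K-1})$ with $y_0\le y_1\le\dots\le y_K$.

For $y\in Y$ and small $\varepsilon>0$, we introduce the following kinds of *timed* services:

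- at station $a$, $X_a=1$ with probability $\varepsilon$;
- at station $b'$, $X_{b'}=A$ with probability $\varepsilon$;
- at station $b$, $X_b=y_j$ with probability $\varepsilon$, for each $j=1,\dots,K-1$.

If $b=b'$, that station has all of the last $K$ kinds. Every other service is *ordinary*. Ordinary services are exponential, with the mean adjusted so that $EX_i=1$. Their rate at station $i$ is therefore $\lambda_i=(1+O(\varepsilon))/\tau_i$. Our constants ensure that, for $W\in\Omega$,

$$\text{every timed service at }b\text{ or }b'\text{ lasts at least }3\tau_a.\tag{5}$$

When $s(W)=y_j$, a timed service at $b$ lasts exactly as long as one at $a$ followed by one at $b'$. Two customers can then finish simultaneously. A service that needs only one of them to finish begins at the minimum of two linear functions of $W$. The next lemma shows that this corner survives in the long-run throughput.

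**Lemma 3.** There is an $\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and $y\in Y$. If $W\in\Omega$ and $s(W)\in\{y_1,\dots,y_{K-1}\}$, then, with $W(\theta)=W+\theta(e_a-e_b)$,

$$\liminf_{\delta\downarrow0}\frac{TH(W(\delta))+TH(W(-\delta))-2TH(W)}{\delta}>0.$$

In particular, $W$ is not a local maximum of $TH$.

**Proof:** See the Appendix. ■

### 3.3. Positioning the Creases

We use the lemma of Knaster, Kuratowski and Mazurkiewicz [1929], a form of Brouwer's theorem: *let $Y_1,\dots,Y_K$ be closed subsets of a simplex with barycentric coordinates $t_1,\dots,t_K$. If every point belongs to some $Y_j$ for which its coordinate $t_j$ is positive, then the sets have a common point.* We apply it in the manner familiar from envy-free division of an interval (Stromquist [1980]).

**Theorem 1.** Consider a CQN that admits a race and has $N>\max_iS_i$. For every integer $K\ge2$ and every $\eta>0$, there are shapes with the following properties.

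(a) Each shape is a finite mixture of Erlang distributions, within total variation distance $\eta$ of the unit exponential. The shapes at stations other than $a,b,b'$ are exponential.

(b) $TH$ is a smooth rational function on $\Gamma'$.

(c) P1 has $K$ globally optimal solutions in $\Gamma'$ such that every path in $\Gamma$ joining two of them contains a point of strictly lower throughput.

Thus $TH$ is neither pseudo-concave nor quasiconcave on $\Gamma'$, and the Kuhn-Tucker conditions have at least $K$ solutions.

**Proof:** Write $c_y(W)=1/TH(W)$ for the shapes of Section 3.2, and put

$$\mathcal Z(y)=\{W\in\Gamma:\min_iW_i\le\rho\}\;\cup\;\{W\in\Omega:s(W)\in\{y_1,\dots,y_{K-1}\}\}.$$

By Lemma 1, $c_y(W)$ is jointly continuous. As $\varepsilon\to0$ it converges, uniformly on $Y\times\Gamma$, to the corresponding function for exponential shapes. So for small $\varepsilon$, no minimizer of any $c_y$ lies in the first part of $\mathcal Z(y)$. Lemma 3 excludes the second part. Fix such an $\varepsilon$. Since $\{(y,W):W\in\mathcal Z(y)\}$ is compact, there is a $\gamma>0$ with

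$$c_y(W)\ge\min_\Gamma c_y+\gamma\qquad\text{for all }y\in Y,\ W\in\mathcal Z(y).$$

Now replace every timed service by an Erlang service with $m$ phases and the same mean. The expected absolute change in a service time is $O(m^{-1/2})$. By Lemma 1, for large $m$ the function $c_y(W)$ changes everywhere by less than $\gamma/2$. We use these new shapes from now on. The function is still jointly continuous, and $\mathcal Z(y)$ still contains no optimal solution.

The set $Y$ is a simplex, with barycentric coordinates proportional to $y_j-y_{j-1}$, $j=1,\dots,K$. Let $Y_j$ be the set of $y$ for which some optimal solution satisfies

$$y_{j-1}\le s(W)\le y_j.$$

These sets are closed, by joint continuity and the compactness of $\Omega$. For any $y$, an optimal solution avoids $\mathcal Z(y)$, so it satisfies $y_{j-1}<s(W)<y_j$ for some $j$. Then $y\in Y_j$, and the $j$-th barycentric coordinate of $y$ is positive. Hence there is a $y$ that belongs to every $Y_j$.

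For this $y$, each of the $K$ disjoint intervals $(y_{j-1},y_j)$ contains the value of $s$ at an optimal solution. A path joining two of these solutions either leaves $\Omega$ or passes through a point where $s(W)\in\{y_1,\dots,y_{K-1}\}$. In both cases it meets $\mathcal Z(y)$. This proves (c).

Each shape is within total variation distance $O(\varepsilon)$ of the exponential, uniformly in $y$ and $m$. So (a) holds if $\varepsilon$ was chosen small enough.

Finally, the network is now a finite Markov chain whose rates are linear in $1/W_1,\dots,1/W_M$. It has one recurrent class, since the state with all customers at station 1 and only ordinary services in progress can always be reached. Its stationary distribution is therefore rational in $W$, with no poles in $\Gamma'$. This proves (b). ■

## 4. CYCLIC NETWORKS

Theorem 1 does not cover networks with a delay station, which include all two-customer networks with a multi-server station. For these we use the following criterion.

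**Lemma 4.** In a cyclic network, let station 1 have $S_1<N$ and constant service time $x>0$. Let every other station be a delay station or have zero workload, and let all service times take finitely many values. Let $\mathcal L$ be the set of possible values of a customer's total service time in one cycle. Then $TH=N/TW$ if and only if

$$\mathcal L\subset P\mathbb Z\quad\text{for some }P\ge Nx/S_1.\tag{6}$$

**Proof:** Waiting occurs only at station 1. We may draw all service times of a cycle when its service at station 1 begins.

Suppose that (6) holds. Keep a sorted list of the times at which the customers are next ready at station 1, and a sorted list of the times at which its servers are next free. The next service begins at the maximum $t$ of the two first entries. These are then replaced by $t+\ell$ and $t+x$, where $\ell\in\mathcal L$ is the next cycle total. This map preserves order and commutes with time shifts. So, with the same cycle totals, any two initial conditions give starting times that differ by a bounded amount.

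We may therefore let the customers first be ready at times $0,P/N,\dots,(N-1)P/N$. As long as nobody waits, arrivals at station 1 occur at distinct multiples of $P/N$. Any $S_1+1$ of them span at least $S_1P/N\ge x$. Hence nobody ever waits, and $TH=N/TW$.

Suppose that (6) fails. The additive group $G$ generated by $\mathcal L$ is then either dense or equal to $P\mathbb Z$ with $P<Nx/S_1$. For any reals $r_1,\dots,r_N$, we can choose $S_1+1$ indices $k$ and elements $g_k\in G$ so that the points $r_k+g_k$ span less than $x$. This is clear if $G$ is dense. Otherwise, list the points of the $N$ sets $r_k+P\mathbb Z$ in increasing order, breaking ties by index. Any $S_1+1$ consecutive points have distinct indices, and the average span of such blocks is $S_1P/N<x$.

By adding a common element of $G$, we can make each $g_k$ a finite sum of elements of $\mathcal L$. The same choice works in a neighborhood of $r$. By compactness, finitely many choices cover all $r\in[0,\max\mathcal L]^N$, with span at most $x-\gamma$ for some $\gamma>0$.

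At any time $t_0$, let $t_0+r_k$ be the time at which customer $k$ is next ready at station 1, with $r_k=0$ if it is waiting. Given the past, with probability at least a constant $p_0>0$, the next cycle totals of each chosen customer are the terms of the sum $g_k$. That customer then begins a service at $t_0+r_k+g_k+w_k$, where $w_k$ is its waiting since $t_0$. Since $S_1+1$ services cannot begin within a span less than $x$, some $w_k\ge\gamma$. The first $\gamma$ of this waiting is incurred by time $t_0+r_k+g_k+\gamma\le t_0+H$, for a constant $H$.

Every time slot of length $H$ thus has conditional expected waiting at least $p_0\gamma$. By the strong law for bounded martingale differences, waiting accumulates at a long-run rate of at least $p_0\gamma/H$. Equation (2) and Fatou's lemma give $TH<N/TW$. ■

**Theorem 2.** For a cyclic network with $M\ge2$ and $N\ge2$, the throughput is quasiconcave on $\Gamma'$ for all shapes if and only if either $S_i=1$ for all $i$, or $S_i\ge N$ for all $i$.

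**Proof:** If all $S_i\ge N$, then $TH$ is constant. If all $S_i=1$, we use the known argument mentioned in Section 1. The time $t_j$ of the $j$-th departure from station 1 is a maximum of sums of service times, so it is convex in $W$. Completion counts at different stations differ by at most $N$. Hence $1/TH=\limsup_jEt_j/j$, which is convex.

In all other cases, some station has at least two servers and some station has fewer than $N$. If $N>\max_iS_i$, Theorem 1 applies.

Otherwise, number the stations so that $S_1<N$, and let $i$ be a delay station. Take $TW=1$, and consider the edge $W_1=x$, $W_i=1-x$ of $\Gamma$. Put

$$x_0=\frac1{2N},\qquad u=\frac{2/3-x_0}{1-x_0}\in(0,1).$$

Let $X_1=1$, and let $X_i$ equal $u$ or $2-u$ with equal probabilities. Then $\mathcal L=\{\ell,2-\ell\}$, where $\ell=x+(1-x)u$.

At $x=0$ we have $TH=N$. At $x=x_0$ we have $\mathcal L=\{2/3,4/3\}$, so $TH=N$ by Lemma 4. For some $x$ in between, $\ell$ is irrational, and Lemma 4 gives $TH<N$. By continuity, this violation of quasiconcavity persists when the segment is moved slightly into $\Gamma'$. ■

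Thus, of the two cases proved by Lee, Srinivasan and Yano, the single-server case retains quasiconcavity for all shapes in cyclic networks, and the two-customer case does not. Two small examples, each with $N=2$ and $TW=1$, show how the latter fails.

**Example 1.** Let $S=(1,2)$ and $X_1=1$, and let $X_2$ equal $1/2$ or $3/2$ with equal probabilities. For $W_1=x>0$, the cycle totals are $\ell_1=(1+x)/2$ and $\ell_2=(3-x)/2$. Since $3\ell_1-\ell_2=2x$, condition (6) forces $P=2x$. It holds exactly when $\ell_1$ is a multiple of $2x$. The optimal solutions of P1 are therefore precisely

$$W_1\in\{0\}\cup\left\{\tfrac13,\ \tfrac17,\ \tfrac1{11},\ \tfrac1{15},\ \dots\right\}.$$

With exponential shapes, $TH=2/(1+W_1^2)$ and only $W_1=0$ is optimal.

**Example 2.** Let $S=(1,2,2)$ and $X_1=X_2=1$, and let $X_3$ equal $0$ or $2$ with equal probabilities. Take $W=(x,x,1-2x)$. Lemma 4 gives $TH=2$ at $x=1/3$ and at $x=1/2$.

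At $x=2/5$ we have $\mathcal L=\{2x,3x\}$. Start both customers at station 1. When a service begins there, let $Z$ be the larger of $x$ and the time until the other customer is ready there. A cycle total $\ell$ causes waiting $(x-|Z-\ell|)^+$ and changes $Z$ to $\max(x,|Z-\ell|)$. This chain has states $x$ and $2x$, with stationary probabilities $2/3$ and $1/3$. The mean waiting per cycle is $x/6=1/15$, so $TH=15/8$. A convex combination of two optimal allocations thus loses one sixteenth of the throughput.

## 5. THE PROBLEM WITH WORKLOAD BOUNDS

Lee, Srinivasan and Yano also study P1 with bounds $L_i\le W_i\le U_i$. For $N=2$ and exponential shapes, their formula for the throughput reduces this problem to minimizing the sum of $W_i^2$ over the single-server stations. This is a separable convex quadratic program. For discrete shapes the problem is much harder.

**Theorem 3.** Consider cyclic networks with $N=2$, at most two servers per station, shapes taking at most two values, and rational data. It is NP-hard to decide whether some allocation satisfying the workload bounds attains $TH=2/TW$.

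**Proof:** We reduce from Subset Sum, which is NP-complete (Karp [1972]). The instance consists of positive integers $w_3,\dots,w_M$ with sum $\Sigma$, and a target $w$ with $0\le w\le\Sigma$.

Let $S_1=1$ and $S_i=2$ for $i\ge2$. Let $X_1=X_2=1$, and fix $W_1=W_2=1$ by the bounds. For $i\ge3$, put $\alpha_i=w_i/(2\Sigma)$. Let $X_i$ equal $1/\alpha_i$ with probability $\alpha_i$ and $0$ otherwise, and require $0\le W_i\le2\alpha_i$. Finally, let $TW=2+w/\Sigma$.

The cycle totals are the numbers $2+\sum_{i\in I}W_i/\alpha_i$ for $I\subset\{3,\dots,M\}$. Since $2$ is among them, (6) requires $P=2$. It therefore holds exactly when every $W_i/\alpha_i$ is $0$ or $2$, that is, when every $W_i$ with $i\ge3$ is $0$ or $w_i/\Sigma$. A feasible allocation of this kind exists exactly when some of the $w_i$ sum to $w$. Lemma 4 completes the proof. ■

## 6. CONCLUSION

We have shown that pseudo-concavity and uniqueness of the optimal allocation cannot be extended from exponential to nearly exponential service times. If a network admits a race and has no delay station, no bound on the number of separated global optima holds in any total variation neighborhood of the exponential distribution. For cyclic networks, we determined exactly which configurations are quasiconcave for all shapes. For discrete shapes, the bounded problem is NP-hard with two customers.

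Theorem 1 concerns the structure of the optimal set. By Lemma 1, the throughput of the constructed networks is uniformly close to that of the PF network, so the valleys between the optima are shallow. The proof also gives no explicit bound on the number of Erlang phases. It remains open how many phases $K$ optima require, and which non-cyclic single-server networks outside Definition 1 are quasiconcave for all shapes.

## APPENDIX

**Lemma 3.** In the setting of Section 3.2, there is an $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $y\in Y$ and $W\in\Omega$ with $s(W)\in\{y_1,\dots,y_{K-1}\}$,

$$\liminf_{\delta\downarrow0}\frac{TH(W(\delta))+TH(W(-\delta))-2TH(W)}{\delta}>0.$$

**Proof:** We show that simultaneous completions arising from three timed services contribute a positive term of order $\varepsilon^3$. Everything else either cancels or is $O(\varepsilon^4)$.

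The constants $C$, and those in $O(\cdot)$, depend only on the network, $K$ and $\Omega$. They do not depend on $\varepsilon$, $y$ or $W$. We take $|\theta|\le\rho/2$. The lengths of the timed services are affine in $\theta$. They are bounded away from zero, are at most a constant $L$, and have slopes at most a constant $C_0$ in absolute value.

*1. Decomposition into rounds.*

Call the network *calm* when no timed service is in progress. Its state is then its queue length vector. By the proof of Lemma 1, the first few service times do not affect $TH$, so we may start in a calm state.

A *round* starts in a calm state $n$. The first completion occurs after an exponential time of rate $\Lambda(n)=\sum_i\lambda_i\mu_i(n_i)$, and we measure time from this completion. The round ends at the first time $U\ge0$ at which the network is calm again. Let $n'$ be its final state, $D$ its number of completions, and $\nu$ the number of timed services begun in it. The *due time* of a timed service is its starting time plus its length.

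We construct a round from the following independent data:

- the station of the first completion;
- for each station, independent *labels* for the successive services begun there, each stating whether the service is ordinary or timed and, if timed, its kind and the customer's next station;
- for each station, independent destinations for its successive ordinary completions;
- Poisson *clocks* $(i,l)$ of rate $\lambda_i$, for $1\le l\le S_i$.

A ring of clock $(i,l)$ completes one ordinary service at station $i$ if at least $l$ are in progress there, and is ignored otherwise. Simultaneous completions are processed in any fixed order. This construction has three properties.

**(F1)** A completion begins at most one service at each station. If it begins two, one is at its own station and the other is at the customer's destination. This follows from (3).

**(F2)** The queue lengths, the services begun and the numbers of ordinary services in progress are determined by the ordinary completion counts and the set of completed timed services. The order of the completions does not matter. This also follows from (3).

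**(F3)** Keep the data fixed and vary $\theta$ in the timed lengths. As long as no ring meets a due time, $(D,n',\nu)$ is constant, and the due times move continuously with speed at most $C_0\nu$.

To see (F3), divide the round into rings and groups of simultaneous timed completions. A small change of $\theta$ can only reorder completions within a group. By (F2), the configuration after the group is unchanged. Each service begun during the group begins at the due time of one of its members. Induction over the groups gives the claim.

*2. Bounds on a round.*

Let $\Pi(t)$ count all rings in $(0,t]$, and put $J_k=\Pi(kL)+k+2$. Let $\nu^*$ be the least $k\ge0$ such that the first $J_k$ labels of each station, taken together, include at most $k$ timed labels. Put $J=J_{\nu^*}$. For every $\theta$, and even if one extra ring is inserted,

$$\nu\le\nu^*,\qquad U\le\nu^*L,\qquad D\le J.\tag{7}$$

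Indeed, put $k=\nu^*$ and suppose that a $(k+1)$-th timed service begins. It does so by time $kL$, after at most $J_k$ completions. By (F1), only the first $J_k$ labels of each station have been used, which is a contradiction. The other two bounds follow.

For $k\ge1$, the event $\nu^*\ge k$ requires at least $k$ timed labels among the first $J_k$ of each station. The probabilities of a timed label, summed over the stations, equal $(K+1)\varepsilon$. Given the clocks, the event therefore has probability at most

$$\frac{((K+1)\varepsilon J_k)^k}{k!}\le((K+1)\varepsilon)^ke^{J_k}.$$

The Poisson moment generating function now shows that $\nu^*$ is almost surely finite for small $\varepsilon$, and that

$$E[J^4;\ \nu^*=k]\le C(C\varepsilon)^k.\tag{8}$$

Let $\mathcal G$ record the station of the first completion, $\nu^*$, the first $J$ labels and destinations of each station, and the number of rings of each clock in each interval $((j-1)L,jL]$ with $j\le\nu^*$. Given $\mathcal G$, these rings are independent and uniform in their intervals. Together with $\mathcal G$, they determine the round.

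Consider any variable $\varphi_\theta=\varphi^1(D,n',\nu)+\varphi^2(\nu)U$ with $|\varphi^1|\le CD$ and $|\varphi^2|\le C$, where $\theta$ affects only the timed lengths. We claim that

$$\big|E[\varphi_\theta-\varphi_{\theta'}\mid\mathcal G]\big|\le C\,2^{\nu^*}J^4\,|\theta-\theta'|.\tag{9}$$

Each due time is obtained by adding, to zero or to a ring time, the lengths of a set of the at most $\nu^*$ timed labels. The conditional probability that another ring lies within $C_0\nu^*|\theta-\theta'|$ of any such number is at most $CJ^22^{\nu^*}\nu^*|\theta-\theta'|$. On this event we use $|\varphi|\le CJ$, and off it we use (F3). This proves (9).

*3. Reduction to one round.*

The states at the ends of the rounds form a finite irreducible Markov chain. For the workload $W(\theta)$, let $\pi_\theta$ be its stationary distribution, $\bar t_\theta$ the stationary mean length of a round, and $\Theta(\theta)=V\cdot TH(W(\theta))$. Put $\Theta=\Theta(0)$, and let $h$ be the relative value function of the semi-Markov process at $\theta=0$. Thus, if

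$$\varphi=D+h(n')-h(n)-\Theta U,\qquad f(n,\theta)=E_n^\theta\varphi-\frac{\Theta}{\Lambda_\theta(n)},$$

then $f(n,0)=0$ for all $n$. The terms in $h$ cancel under $\pi_\theta$, so the renewal reward formula gives

$$\Theta(\theta)-\Theta=\frac1{\bar t_\theta}\sum_n\pi_\theta(n)f(n,\theta).\tag{10}$$

By (7) and (8), the transition probabilities, mean completion counts and mean lengths of the rounds are within $O(\varepsilon)$ of those for exponential shapes. Since $\Omega$ is compact, so are $\pi_0$, $\Theta$ and the differences of $h$. Define $\Delta_i=1+P_ih-h$ with the present $h$. For small $\varepsilon$, Lemma 2 and (4) give

$$\pi_0(n)\ge\frac1C,\qquad\Delta_i(n)\ge\frac1C,\qquad\sum_i\lambda_i\mu_i(n_i)\Delta_i(n)=\Theta+O(\varepsilon).\tag{11}$$

The parameter $\theta$ changes both the timed lengths and the rates $\lambda$. Treat these as separate arguments, and write

$$E_n\varphi=\sum_g\Pr\nolimits_\lambda(\mathcal G=g)\,E[\varphi_\theta\mid\mathcal G=g].$$

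The conditional expectations do not depend on $\lambda$. Each probability is a product of Poisson probabilities, the probability of the first station, and factors free of $\lambda$. Its logarithmic derivatives in $\lambda$ are at most $CJ$ in absolute value. By (8) and (9), $E_n\varphi$ is Lipschitz in both arguments, and has a gradient in $\lambda$ that is jointly continuous. The same argument shows that $\pi_\theta$ and $\bar t_\theta$ are continuous.

Consequently, the changes in the rates contribute only $o(\delta)$ to $f(n,\delta)+f(n,-\delta)$. Replacing $\pi_{\pm\delta}/\bar t_{\pm\delta}$ by $\pi_0/\bar t_0$ in (10) also costs $o(\delta)$. From now on we hold the rates fixed. It suffices to prove

$$\liminf_{\delta\downarrow0}\frac{E_n[\varphi_\delta+\varphi_{-\delta}-2\varphi_0]}{\delta}\ \ge\ \frac{\varepsilon^3}{C}\,\mathbf 1\{n=Ne_a\}-C\varepsilon^4.\tag{12}$$

Put $\psi=\varphi\,\mathbf 1\{\nu\le3\}$. The difference $\varphi-\psi$ vanishes unless $\nu^*\ge4$. By (8) and (9), its expectation has Lipschitz constant $O(\varepsilon^4)$ in $\theta$. So we may replace $\varphi$ by $\psi$ in (12).

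*4. Ties among the first three timed services.*

Take $\theta=0$. Each timed service is the last member of a chain of timed services, each begun by the completion of the one before. The first member is begun at time zero or by a ring. Almost surely, no ring coincides with a due time, and chains with different starting times have different due times.

Suppose that two of the first three timed services have the same due time. Delete the common initial part of their chains. This leaves two disjoint nonempty chains, with equal total length and at most three members together. Their first members are begun by one completion. By (F1) and Definition 1, one of these is at $a$ and the other is at $b$ or $b'$.

By (5), the lengths can be equal in only one way. One chain is a single service at $b$ or $b'$. The other is a service at $a$ followed by a service at $b$ or $b'$. This uses all of the first three timed services, so both chains begin at time zero. We call this configuration a *tie*.

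*5. One-sided derivatives.*

We compute the derivatives by inserting a ring, a device from light traffic and sensitivity analysis (Reiman and Simon [1989], Baccelli and Brémaud [1993]).

Let $t$ range over the due times, at $\theta=0$, of the first three timed services, or of all of them if there are fewer. Let $G_t$ be the set of those due at $t$. It has one member, or two in a tie. For $j\in G_t$, let $\xi_j$ be the derivative in $\theta$ of the total length of its chain, so that $|\xi_j|\le3C_0$.

For $H\subset G_t$, let $\Psi^t_{il}(H)$ be the value of $\psi_0$ when an extra ring of clock $(i,l)$ is inserted at time $t$, after the completions in $H$ and before the others. When $1\le\nu\le3$, put $U^\pm=\max_{j\in G_U}(\pm\xi_j)$. Otherwise put $U^\pm=0$. We claim that

$$\lim_{\delta\downarrow0}\frac{E_n[\psi_{\pm\delta}-\psi_0]}{\delta}
=E_n\Big[-\Theta U^\pm+\sum_t\sum_{i,l}\lambda_i\int_{\mathbb R}\Big(\Psi^t_{il}\{j:\pm\xi_j<x\}-\Psi^t_{il}\{j:0<x\}\Big)dx\Big],\tag{13}$$

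where $j$ ranges over $G_t$.

Call a ring *close* if, in the round at $\theta=0$, it lies within $4C_0\delta$ of one of the times $t$. Rings just after the end of the round are included. Take $4C_0\delta$ smaller than every timed length, so that whether a ring is close is decided by what happened before it.

Suppose that no ring is close. Apply (F3) until the round ends or a fourth timed service begins. It shows that $(\psi_{\pm\delta}-\psi_0)/\delta$ is bounded. Almost surely there is no close ring for small $\delta$, and the quotient tends to $-\Theta U^\pm$. This gives the first term of (13).

Otherwise there is a unique first close ring. We use the Mecke formula (Last and Penrose [2017], Theorem 4.1). It states that the expected sum of an integrable functional over the points of a Poisson process equals the integral, against the intensity, of its expectation with one point inserted.

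A ring inserted at time $r$ is the first close ring exactly when $r$ lies within $4C_0\delta$ of an original time $t$ and no earlier original ring is close. Almost surely, for small $\delta$, no original ring is close and these intervals are disjoint. Substitute $r=t+\delta x$. For almost every $x$ and all small $\delta$, the inserted ring follows exactly the members with $\pm\xi_j<x$ in the round at $\pm\delta$. In the round at $0$, it follows all members if $x>0$ and none if $x<0$.

The argument for (F3) applies also to a small displacement of the inserted ring. So the two values of $\psi$ converge to those in (13). The intervals have total length at most $24C_0\delta$, and all values of $\psi$ are bounded by $CJ$ because of (7). Dominated convergence proves (13).

*6. The contribution of a tie.*

Add (13) for the two signs. If $G_t=\{j\}$, the integral is

$$\pm\xi_j\big(\Psi^t_{il}(\emptyset)-\Psi^t_{il}(G_t)\big),$$

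which cancels. Likewise $U^++U^-=0$ unless the round ends with a tie. A tie contributes nothing if a fourth timed service has already begun.

Let $\mathcal E$ be the remaining event, on which there is a tie $G_t=\{1,2\}$ and no fourth timed service begins before $t$. If $\xi_1\le\xi_2$, the integrals for the two signs are

$$\xi_1\big(\Psi(\emptyset)-\Psi(G_t)\big)+(\xi_2-\xi_1)\big(\Psi\{1\}-\Psi(G_t)\big),$$

$$-\xi_2\big(\Psi(\emptyset)-\Psi(G_t)\big)+(\xi_2-\xi_1)\big(\Psi\{2\}-\Psi(G_t)\big).$$

The sum of the two limits in (13) is therefore

$$E_n\Big[|\xi_1-\xi_2|\Big(\sum_{i,l}\lambda_i\big[\Psi^t_{il}\{1\}+\Psi^t_{il}\{2\}-\Psi^t_{il}(\emptyset)-\Psi^t_{il}(G_t)\big]-\Theta\mathbf 1\{\nu\le3\}\Big);\ \mathcal E\Big].\tag{14}$$

The event $\mathcal E$ requires three timed labels among the first two of each station. These labels are independent of the clocks, so $E_n[1+\Pi(t);\mathcal E]=O(\varepsilon^3)$. On $\mathcal E$, the integrand in (14) is at most $C(1+\Pi(t))$ in absolute value. Given the history before $t$, the next three unused labels of every station are ordinary with probability $1-O(\varepsilon)$. We may assume that they are, at a cost of $O(\varepsilon^4)$.

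The round then ends at $t$. The labels of the two tied services determine the state $n^*$ reached when both have ended. Let $o_i(H)$ be the number of ordinary services in progress at station $i$ after the completions in $H$. Then $o_i(H)\le o_i(G_t)=\mu_i(n_i^*)$.

We have $\Psi^t_{il}(G_t)=\psi_0$, since that ring comes after the round. For $H\ne G_t$, the ring is ignored if $l>o_i(H)$. Otherwise, by (F2), it adds one completion and moves one customer from station $i$ in state $n^*$ to a fresh destination. In that case the conditional mean of $\Psi^t_{il}(H)-\psi_0$ is $\Delta_i(n^*)$. Using (11) to replace $\Theta$, we find that (14) equals

$$E_n\Big[|\xi_1-\xi_2|\sum_i\lambda_i\Delta_i(n^*)\,z_i;\ \mathcal E\Big]+O(\varepsilon^4),\tag{15}$$

where $z_i=o_i\{1\}+o_i\{2\}-o_i(\emptyset)-o_i(G_t)$.

Let $m$ be the queue length vector just before $t$. Let $u_1,u_2\in\{-1,0,1\}$ be the changes at station $i$ caused by the two tied completions. The numbers of timed services in progress cancel in $z_i$, and so

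$$z_i=\mu_i(m_i+u_1)+\mu_i(m_i+u_2)-\mu_i(m_i)-\mu_i(m_i+u_1+u_2).$$

Since $\mu_i$ is concave, $z_i\ge0$ unless $u_1u_2<0$. That would require one tied customer to move into the station of the other from a different station. Both customers are at stations in $\{b,b'\}$, so Definition 1 excludes this. Hence (15) is at least $-C\varepsilon^4$ for every $n$.

*7. A tie with a positive contribution.*

Let $n=Ne_a$, and choose $j$ with $y_j=s(W)$. Consider the following event.

- The first completion sends a customer to $b$. There it receives a timed service of length $y_j\tau_b$, with destination $d$.
- Since $N>S_a$, a new service begins at $a$ at time zero. It is timed, with destination $b'$.
- At $b'$, this second customer receives a timed service of length $A\tau_{b'}$, with destination $d$.
- No clock rings before $\tau_a$. Between $\tau_a$ and $t=y_j\tau_b$ there are exactly $k$ rings, all of clock $(a,1)$, and each sends a customer to $b$. Here $k=S_b-1$ in case (i) of Definition 1, and $k=N-2$ in case (ii).
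- All other labels used are ordinary.

Since $k\le N-2$, station $a$ has enough customers for these rings. The event is contained in $\mathcal E$ and has probability at least $\varepsilon^3/C$.

In case (i), $m_b=S_b+1$ and both tied customers leave $b$, so $z_b=1$. In case (ii), $m_d=0$ and both enter the single-server station $d$, so $z_d=1$. In both cases $\xi_1-\xi_2$ is, up to sign, the derivative of $\tau_a+A\tau_{b'}-y_j\tau_b$. This derivative is

$$\frac1{v_a}+\frac{y_j-A}{v_b}\ \text{ in case (i), where }y_j>A,\qquad\qquad\frac1{v_a}+\frac{y_j}{v_b}\ \text{ in case (ii).}$$

Thus $|\xi_1-\xi_2|\ge1/v_a$. By (11), expression (15) is at least $\varepsilon^3/C-C\varepsilon^4$, which proves (12).

By (10) and (11), the lower limit in the lemma is also at least $\varepsilon^3/C-C\varepsilon^4$, for a constant $C$ independent of $\varepsilon$, $y$ and $W$. This is positive for all sufficiently small $\varepsilon$. ■
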